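# Provably Regret-Optimal Quantum Algorithm for Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online quantum reinforcement learning (RL) studies an agent that explores an unknown environment whose transitions can be queried coherently. Its regret can be polylogarithmic in the number $K$ of episodes. However, the known bounds for tabular Markov decision processes are quadratic in the number of states and have no matching lower bound. We design *Quantum-Reference Value Iteration (QRef-VI)* and prove three results for $S$ states, $A$ actions and horizon $H$. First, if the agent may make $m$ coherent calls per episode at the state-action pairs it visits, QRef-VI has regret $\widetilde O(SA(H^2+H^{5/2}/m))$. This improves the previous bounds $\widetilde O(H^3S^2A)$ for $m=1$ and $\widetilde O(H^2S^2A)$ for $m=H$. Second, we prove a matching lower bound for every $m$, which determines the minimax regret up to logarithmic factors for $K\ge4H^2SA$. Third, if whole episodes can be run coherently, QRef-VI has regret $\widetilde O(H^2SA)$ and every algorithm has regret $\Omega(H^2S\sqrt A)$. In this last model the dependence on $H$ and $S$ is therefore optimal, while the dependence on $A$ remains open.

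## 1 Introduction

We consider online RL in an episodic tabular Markov decision process (MDP) with quantum access to the transitions. Classically, the minimax regret is $\widetilde\Theta(\min\{\sqrt{H^3SAK},HK\})$ (Domingues et al., 2021; Zhang et al., 2024). The factor $\sqrt K$ reflects the error $1/\sqrt n$ of a mean estimated from $n$ samples. Quantum mean estimation has error $1/n$ after $n$ coherent calls. Zhong et al. (2024) and Ganguly et al. (2023) used it to obtain regret polylogarithmic in $K$.

Once $K$ enters only through logarithms, the difficulty of the problem is measured by the dependence on $S$, $A$ and $H$. The algorithm of Zhong et al. (2024) collects quantum feedback at one step of each episode and has regret $\widetilde O(H^3S^2A)$. Ganguly et al. (2023) assume quantum feedback at every step and state a bound of $\widetilde O(H^2S^2A)$. Both estimate entire transition vectors, which costs a factor $S$.

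Estimating only the mean of the current value function avoids that factor, but the value function keeps changing. The classical remedy is to freeze a reference value function. Its usual analysis leaves an additive burn-in term such as $H^6SA$ (Li et al., 2021). That term is negligible next to $\sqrt K$, but it would dominate a polylogarithmic regret. This leads to the following question.

> *What is the minimax regret of quantum RL in tabular MDPs, and how much coherent access is needed to attain it?*

**Table 1.** Regret bounds, omitting logarithmic factors. In the $m$-local protocol the agent makes at most $m$ coherent calls per episode, at pairs it visits. In the trajectory protocol it runs whole episodes coherently.

| Protocol | Source | Upper bound | Lower bound |
|---|---|---|---|
| $1$-local | Zhong et al. (2024) | $H^3S^2A$ | |
| $H$-local | Ganguly et al. (2023) | $H^2S^2A$ | |
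| $1$-local | Theorems 1 and 2 | $H^{5/2}SA$ | $H^{5/2}SA$ |
| $H$-local | Theorems 1 and 2 | $H^2SA$ | $H^2SA$ |
| $m$-local | Theorems 1 and 2 | $SA(H^2+H^{5/2}/m)$ | $SA(H^2+H^{5/2}/m)$ |
| trajectory | Theorem 3 | $H^2SA$ | $H^2S\sqrt A$ |

### 1.1 Contributions

- We design QRef-VI, which splits each Bellman backup into a reference part and an advantage part. Quantum calls estimate the first and ordinary samples estimate the second. The total variance of the advantage is controlled by the same quantity that bounds the regret, so no larger burn-in term appears.
- We determine the minimax regret of the $m$-local protocol, up to logarithms, for every $m$. Additional calls help until $m\approx\sqrt H$, and beyond that they change only logarithmic factors. We also show that the regret is $\Omega(H^2SA\log K)$ for large $K$.
- We extend QRef-VI to the trajectory protocol. Its regret there is smaller by a factor $HS$ than the bound of Zhong et al. (2024), and it is within a factor $\widetilde O(\sqrt A)$ of optimal.

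### 1.2 Related work

**Quantum bandits and online RL.** Wan et al. (2023) obtained logarithmic regret for quantum multi-armed bandits, and Liu et al. (2026) proved matching upper and lower bounds for that problem. The closest works are Zhong et al. (2024) and Ganguly et al. (2023). Both pass their quantum feedback to estimators that require coherent calls to a state-preparation unitary and its inverse. Our local protocol makes this explicit by treating each unit of feedback as one such call. Zhong et al. (2024) also run policies coherently to treat linear mixture MDPs, and our trajectory protocol captures that form of access.

**Quantum RL with a generative model.** Wang et al. (2021) combined quantum mean estimation with variance reduction and total-variance arguments. See Doriguello (2026) for recent improvements. In that setting every state-action pair can be queried at will, so exploration plays no role.

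**Classical RL.** The reference-advantage decomposition comes from variance-reduced value iteration (Sidford et al., 2018). It was developed for online RL by Zhang et al. (2020) and Li et al. (2021). We use the monotone backups of Zhang et al. (2021). To handle the dependence between samples and value estimates, we adapt the profile-counting argument of Zhang et al. (2024). Our hard instances use the waiting state of Domingues et al. (2021).

## 2 Problem Formulation

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. We call $x=(h,s,a)$ a *triple*. It has a known reward $r_x\in[0,1]$ and an unknown next-state distribution $P_x$.

**Value function.** For a Markov policy $\pi$, possibly stochastic, $V_h^\pi(s)$ is the expected reward collected from state $s$ in steps $h,\dots,H$. The optimal values are $V^\star$ and $Q^\star$. All value functions vanish at step $H+1$.

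**Quantum access.** The agent has a quantum memory that persists across episodes. A *call* to a unitary applies it or its inverse to this memory, possibly controlled by a qubit. All other computation is free and exact.

**Definition 1 ($m$-local protocol).** Each triple has a unitary $O_x$ with
$$O_x|0\rangle=\sum_{s'}\sqrt{P_x(s')}\,|s'\rangle.$$
In each episode the agent chooses a policy and observes an ordinary trajectory $x_1,\dots,x_H$. At no more than $m\in[H]$ steps $h$ of its choice, it may make one call to $O_{x_h}$.

**Definition 2 (trajectory protocol).** Each policy has a unitary $U_\pi$ with
$$U_\pi|0\rangle=\sum_\omega\sqrt{\Pr\nolimits^\pi(\omega)}\,|\omega\rangle,$$
where $\omega$ ranges over trajectories. In each episode the agent chooses a policy $\pi$ and makes one call to $U_\pi$. Measuring $U_\pi|0\rangle$ gives an ordinary episode.

The unitaries are part of the instance, and nothing is promised about their action on other inputs.

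**Learning objective.** Every episode is charged, whether or not it is used for a quantum call.

**Definition 3 (regret).** If $\pi^{(e)}$ is the policy of episode $e$, then
$$\operatorname{Regret}(K)=\sum_{e=1}^K\big(V_1^\star-V_1^{\pi^{(e)}}\big)(s_1).$$

**Notation.** For $x=(h,s,a)$, we write $P_xV$ and $\operatorname{Var}_x(V)$ for the mean and variance of $V_{h+1}$ under $P_x$. We write $\widehat PV$ and $\widehat{\operatorname{Var}}(V)$ for the same quantities under an empirical distribution $\widehat P$. The symbol $\lesssim$ hides a universal constant. For $K\ge2$ and $\delta\in(0,1)$, put
$$L=10\log(2HSAK/\delta),\qquad J=\lfloor\log_2K\rfloor+1.$$

## 3 Algorithm and theoretical guarantees

### 3.1 Algorithm description

QRef-VI works in *rounds*. In round $k$ it computes a deterministic policy $\pi^k$ and runs it for one ordinary episode. It then runs the same policy for quantum estimation. The parameters are
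$$\kappa=2^{16},\qquad\lambda=\frac1{\kappa H},\qquad\Gamma=40\kappa H^2L,\qquad\beta\ge5\kappa HL.\tag{1}$$

Some steps of an episode are *counted*, according to rule (5) below. The counted visits of a triple in ordinary episodes are divided into stages $j=0,1,\dots$. Stage $j$ has three consecutive blocks of $n=2^j$ visits each.

- The first block collects candidate references.
- The second block gives an empirical distribution $\widehat P$ and selects a reference $R$.
- During the third block, quantum calls produce an estimate $g$ of $P_xR$.

At the end of the stage, $(n,\widehat P,R,g)$ becomes the *record* of the triple.

**Q-function estimation.** A triple without a record has $Q^k(x)=H$. Otherwise
$$Q^k(x)=\operatorname{clip}_{[0,H]}\Big(r_x+g+\widehat P(V^k_{h+1}-R)+\lambda\widehat{\operatorname{Var}}(V^k_{h+1}-R)+\frac{2\beta}{n}\Big).\tag{2}$$
The bonus has no term of order $1/\sqrt n$. Its variance term is small on average because both $V^k$ and $R$ approach $V^\star$.

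> **Algorithm 1: Quantum-Reference Value Iteration (QRef-VI)**
>
> Start every triple in the first block of stage $0$, with no record. For rounds $k=1,2,\dots$:
>
> 1. For $h=H,\dots,1$, compute $Q^k$ by (2) and set $V_h^k(s)=\max_aQ^k(h,s,a)$. Let $\pi^k$ be greedy.
> 2. Let $v^k(x)$ be the weight (4) if $x$ is in a third block, and $0$ otherwise.
> 3. Run an ordinary episode of $\pi^k$. Add each counted visit to the current block of its triple. Save $V^k_{h+1}$ in a first block and $s_{h+1}$ in a second block.
> 4. Run `quantum-episodes`.
> 5. For every triple whose second block is now complete, run `set-reference`.
> 6. For every triple whose third block is now complete, obtain $g$ from `read-estimate`. Clip it to $[0,H]$ and round it to the nearest multiple of $H/K$. Replace the record.
> 7. Move every triple whose block is complete to its next block.

**Reference selection.** Let $R^1,\dots,R^n$ be the functions saved in the first block. We choose the most central one:
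$$R\in\operatorname*{arg\,min}_{R'\in\{R^1,\dots,R^n\}}\ \sum_{i=1}^n\widehat{\operatorname{Var}}(R'-R^i).\tag{3}$$
The error of $R$ can then be charged to the errors of value functions along their own greedy trajectories. We also define a center and a weight:
$$\bar R=\widehat PR,\qquad v=\min\Big\{H^2,\ 5\widehat{\operatorname{Var}}(R)+\frac{53\kappa H^2L}{n}\Big\}.\tag{4}$$

**Allocation of quantum calls.** Calls are shared in proportion to $\sqrt v$. Different triples hold different references, so the weights along a trajectory need not sum to $\widetilde O(H^2)$. We therefore define, for any trajectory in round $k$,
$$\tau=\min\Big(\{H\}\cup\Big\{h:\sum_{i\le h}v^k(x_i)>\Gamma\Big\}\Big).\tag{5}$$
The steps $h\le\tau$ are counted. Whether step $h$ is counted depends only on earlier steps. The counted weights sum to at most $\Gamma+H^2\le2\Gamma$.

> **Algorithm 2: Auxiliary functions for the $m$-local protocol**
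>
> `set-reference`. Form $\widehat P$ from the second block and compute $R,\bar R,v$ by (3) and (4). On fresh registers, start the quantum estimator of $P_xR$ from Lemma 7, successively with $t=1,2,4,\dots$. It pauses whenever it needs a call to $O_x$.
>
> `quantum-episodes`. Put $q(x)=\min\{1,m\sqrt{v^k(x)/(2H\Gamma)}\}$ and draw $u$ uniformly from $[0,1)$. Run one new episode of $\pi^k$. At a counted step $h$, grant one call to the estimator of $x_h$ if the interval $\big[\sum_{i<h}q(x_i),\sum_{i\le h}q(x_i)\big)$ contains a point of $u+\mathbb Z$.
>
> `read-estimate`. Return the last completed quantum estimate, or $\bar R$ if there is none.

This is systematic sampling (Madow, 1949). By Cauchy–Schwarz, $\sum_{h\le\tau}q(x_h)\le m$, so at most $m$ calls are made. Given the trajectory, a counted step receives a call with probability $q(x_h)$. Nothing observed after the $m$-th call is used. For $m=1$, the algorithm therefore also works if a coherent call ends the observations of its episode.

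### 3.2 Main results

**Theorem 1.** Let $\beta=c_{\rm b}HL(1+\sqrt{HL}/m)$ for a sufficiently large universal constant $c_{\rm b}$. In the $m$-local protocol, with probability at least $1-\delta$, QRef-VI satisfies
$$\operatorname{Regret}(K)\lesssim SA\Big(H^2+\frac{H^{5/2}\sqrt L}{m}\Big)L\log K.$$

**Theorem 2.** Let $S\ge4$, $A\ge2$, $H\ge8$ and $K\ge4H^2SA$. For every $m$ and every agent in the $m$-local protocol, some instance has
$$\mathbb E\operatorname{Regret}(K)\gtrsim SA\Big(H^2+\frac{H^{5/2}}m\Big).$$
If $K\ge(HSA)^4$, the term $H^2$ can be replaced by $H^2\log K$.

**Minimax regret and sample complexity.** Taking $\delta=1/K$ in Theorem 1 shows that the minimax expected regret in the range of Theorem 2 is $\widetilde\Theta(SA(H^2+H^{5/2}/m))$. Theorem 1 also implies that the uniform mixture of the played policies is $\varepsilon$-optimal after $\widetilde O(SA(H^2+H^{5/2}/m)/\varepsilon)$ episodes.

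For the trajectory protocol only the auxiliary functions change. They are given in Appendix E.

**Theorem 3.** Let $\beta=c_{\rm b}HL^{3/2}$ for a sufficiently large universal constant $c_{\rm b}$. In the trajectory protocol, with probability at least $1-\delta$, QRef-VI satisfies
$$\operatorname{Regret}(K)\lesssim H^2SA\,L^{5/2}\log K.$$
Conversely, let $S\ge4$, $A\ge2$, $H\ge8$ and $K\ge HS\sqrt A$. Every agent has expected regret $\gtrsim H^2S\sqrt A$ on some instance. This holds even if it may choose between the trajectory and $H$-local protocols in each episode.

## 4 Analysis

This section proves the upper bounds from Lemmas 1–4, which are stated in Appendix A. We analyze $K$ rounds, which cover at least $K$ episodes, and work on the event that these lemmas hold.

Let $\mathbb E_k$ denote expectation given the history before round $k$. Let $x_h^k$ and $\tau_k$ refer to the ordinary episode of that round. Let $I_k$ indicate that its counted weights exceed $\Gamma$, so that $I_k=0$ implies $\tau_k=H$. Define
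$$\xi^k(x)=Q^k(x)-r_x-P_xV^k,$$
$$Y_k=\sum_{h\le\tau_k}[\xi^k(x_h^k)]_++HI_k,\qquad W_k=\sum_{h\le\tau_k}\operatorname{Var}_{x_h^k}(V^k-V^\star).$$
We always have $0\le Y_k\le2H^2$ and $0\le W_k\le H^3$. We will relate the four sums
$$\mathcal D_0=\sum_k\mathbb E_kY_k,\qquad\mathcal D_1=\sum_kY_k,\qquad\mathcal D_2=\sum_kW_k,\qquad\mathcal D_3=\sum_{x,j}2^j\operatorname{Var}_x(R_{x,j}-V^\star).$$
The last sum is over all stages whose reference $R_{x,j}$ has been selected.

**Step 1: regret decomposition.** Since $\pi^k$ is greedy, along its trajectory
$$(V_h^k-V_h^{\pi^k})(s_h)=\xi^k(x_h)+P_{x_h}(V^k-V^{\pi^k}).$$
Unroll this identity through step $\tau_k$. The remainder is at most $HI_k$. Lemma 3 gives $V^k\ge V^\star$, and hence
$$\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1)\le\mathcal D_0.\tag{6}$$

**Step 2: bounding the variance of the advantage.** Put $F=V^k-V^\star$, which takes values in $[0,H]$. Since $V_h^\star(s_h)\ge Q^\star(x_h)$, we have $F_h(s_h)-P_{x_h}F\le\xi^k(x_h)$. Therefore
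$$F_h(s_h)^2-(P_{x_h}F)^2\le2H[\xi^k(x_h)]_+.$$
Shifting the index of the first term below gives
$$\begin{aligned}\mathbb E_kW_k&=\mathbb E_k\sum_{h\le\tau_k}\big(F_{h+1}(s_{h+1})^2-(P_{x_h}F)^2\big)\\&\le\mathbb E_k\Big[H^2I_k+\sum_{h\le\tau_k}\big(F_h(s_h)^2-(P_{x_h}F)^2\big)\Big]\le2H\,\mathbb E_kY_k.\end{aligned}$$
By Lemma 5, except with probability $2e^{-L}$,
$$\mathcal D_2\le4H\mathcal D_0+H^3L,\qquad\mathcal D_0\le2\mathcal D_1+8H^2L.\tag{7}$$

**Step 3: controlling the two parts of $\mathcal D_1$.** A triple has at most three counted visits without a record. The record of stage $j$ serves at most $6\cdot2^j$ counted visits. Summing the bound of Lemma 3 and using $\beta\ge HL$ gives
$$\sum_k\sum_{h\le\tau_k}[\xi^k(x_h^k)]_+\le6\lambda\mathcal D_2+36\lambda\mathcal D_3+O(\beta HSAJ).\tag{8}$$

Next suppose $I_k=1$. Apply the upper bound of Lemma 1(b) to each nonzero counted weight in that episode. By Lemma 4, the terms $20\operatorname{Var}_x(V^\star)$ contribute at most $280H^2L\le\Gamma/2$. The other terms must therefore contribute at least $\Gamma/2$. The weight of stage $j$ occurs in at most $2^j$ counted visits, so
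$$\frac\Gamma2\sum_kI_k\le20\mathcal D_3+O(H^2L\cdot HSAJ).$$
Since $40H/\Gamma\le\lambda$, it follows that
$$H\sum_kI_k\le\lambda\mathcal D_3+O(H^2SAJ).\tag{9}$$
Finally, summing Lemma 1(c) over all stages gives
$$\mathcal D_3\le66\mathcal D_2+O(H^2L\cdot HSAJ).\tag{10}$$

**Step 4: combining the bounds.** Inequalities (8)–(10) give $\mathcal D_1\le2448\lambda\mathcal D_2+O(\beta HSAJ)$. Together with (7),
$$\mathcal D_0\le\frac{19584}{\kappa}\mathcal D_0+O(\beta HSAJ)\le\frac13\mathcal D_0+O(\beta HSAJ).$$
Thus the left side of (6) is $O(\beta HSAJ)$. A round has two episodes in the local protocol and $O(L)$ episodes in the trajectory protocol, all with policy $\pi^k$. Substituting $\beta$ proves Theorem 1 and the upper bound of Theorem 3. The failure probabilities sum to less than $\delta$. ∎

## 5 Conclusion

We have shown that the minimax regret of tabular quantum RL with $m$ local calls per episode is $\widetilde\Theta(SA(H^2+H^{5/2}/m))$. The algorithm needs quantum estimation for only one number per triple and stage. Two gaps remain. In the trajectory protocol our bounds differ by a factor $\sqrt A$. In both protocols the exact logarithmic factors are unknown.

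## References

- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.
- C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 2002.
- H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
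- B. Ganguly, Y. Wu, D. Wang, and V. Aggarwal. Quantum computing provides exponential regret improvement in episodic reinforcement learning. arXiv:2302.08617, 2023.
- A. Gilyén, S. Arunachalam, and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.
- S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 2005.
- R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
- G. Li, L. Shi, Y. Chen, and Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.
- M. Liu, Z. Li, and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319, 2026.
- W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
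- A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
- Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.
- D. Wang, A. Sundaram, R. Kothari, A. Kapoor, and M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.
- Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
- Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
- H. Zhong, J. Hu, Y. Xue, T. Li, and L. Wang. Provably efficient exploration in quantum reinforcement learning with logarithmic worst-case regret. *ICML*, 2024.

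## A Additional notation and key lemmas

### A.1 Additional notation

A triple has at most one visit in each ordinary episode. Every stage started within $K$ rounds therefore has $2^j\le K$ and $j<J$.

For each $x$ and $j<J$, draw in advance a *table* of $2^j$ independent samples from $P_x$. The transitions of the corresponding second block are read from this table, and all other transitions are drawn afresh. Membership in a block is decided before the transition, so this construction does not change the law of the process.

Let $d^k(x)$ be the probability, given the history before round $k$, that a trajectory of $\pi^k$ visits $x$ at a counted step. For a given stage of $x$, let $D$ be the sum of $d^k(x)$ over the rounds that $x$ spends in the third block.

### A.2 Key lemmas

**Lemma 1 (properties of the references).** With probability at least $1-\delta/(64K)$, every stage with a completed second block satisfies the following.

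(a) $|(\widehat P-P_x)(V^\star-R)|\le\lambda\widehat{\operatorname{Var}}(V^\star-R)+5\kappa HL/n$.

(b) $|P_xR-\bar R|\le H\min\{1,\sqrt{L/n}\}$, and
$$P_x\big[(R-\bar R)^2\big]\le v\le20\operatorname{Var}_x(V^\star)+20\operatorname{Var}_x(R-V^\star)+O(H^2L/n).$$

(c) $n\operatorname{Var}_x(R-V^\star)\le66\sum_{i=1}^n\operatorname{Var}_x(R^i-V^\star)+O(H^2L)$.

**Lemma 2 (accuracy of the quantum estimates).** In either protocol, take $\beta$ as in the corresponding theorem. With probability at least $1-\delta/8$, every record satisfies $|g-P_xR|\le\beta/n$.

**Lemma 3 (properties of the Q-estimates).** Outside an event of probability $e^{-L}$, the conclusions of Lemmas 1 and 2 imply the following. We have $V^k\ge V^\star$ for all $k$. There are also numbers $Z_{x,j}\ge0$ with $\sum_{x,j}Z_{x,j}\lesssim HSAJL$ such that, whenever $x$ uses the record of stage $j$ in round $k$,
$$[\xi^k(x)]_+\le6\lambda\operatorname{Var}_x(V^k-V^\star)+6\lambda\operatorname{Var}_x(R_{x,j}-V^\star)+\frac{3\beta+5\kappa HZ_{x,j}}{2^j}.$$

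**Lemma 4 (total variance).** With probability at least $1-Ke^{-L}$, every ordinary episode satisfies $\sum_{h=1}^H\operatorname{Var}_{x_h^k}(V^\star)\le14H^2L$.

## B Concentration inequalities

**Lemma 5.** Let $\zeta_1,\dots,\zeta_N\in[0,B]$ be adapted, with conditional means $\mu_i$. Fix $\theta\in(0,1]$ and $z>0$. For either sign, with probability at least $1-e^{-z}$,
$$\pm\sum_i(\zeta_i-\mu_i)\le\theta\sum_i\mu_i+Bz/\theta.$$
In particular, each of $\sum\zeta_i\le2\sum\mu_i+Bz$ and $\sum\mu_i\le2\sum\zeta_i+4Bz$ holds with that probability.

*Proof.* The conditional variance of $\zeta_i$ is at most $B\mu_i$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence $\exp\big(\pm\frac\theta B\sum(\zeta_i-\mu_i)-\frac{\theta^2}B\sum\mu_i\big)$ is a supermartingale. Apply Markov's inequality. The two special cases use $\theta=1$ and $\theta=1/2$. ∎

Consider $n$ independent samples from a distribution $P$, and a function $f$ with $|f|\le H$. Write $\sigma^2=\operatorname{Var}_P(f)$ and $e_f=(\widehat P-P)f$. Call the sample *$z$-typical for $f$* if
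$$|e_f|\le\frac{\lambda\sigma^2}4+\frac{4\kappa Hz}n,\qquad\frac{\sigma^2}2-\frac{8H^2z}n\le\widehat P\big[(f-Pf)^2\big]\le2\sigma^2+\frac{4H^2z}n.\tag{11}$$

**Lemma 6.** For fixed $f$, the sample is $z$-typical with probability at least $1-4e^{-z}$. A $z$-typical sample satisfies
$$\widehat{\operatorname{Var}}(f)\le2\sigma^2+\frac{4H^2z}n,\qquad\sigma^2\le4\widehat{\operatorname{Var}}(f)+\frac{36\kappa H^2z}n,\tag{12}$$
$$|e_f|\le\lambda\widehat{\operatorname{Var}}(f)+\frac{5\kappa Hz}n,\qquad\sigma^2+e_f^2\le5\widehat{\operatorname{Var}}(f)+\frac{53\kappa H^2z}n.\tag{13}$$

*Proof.* We have $P\exp(\pm\frac\lambda4(f-Pf))\le\exp(\lambda^2\sigma^2/16)$. Markov's inequality gives the first part of (11). The second part is Lemma 5 with $B=4H^2$.

Since $|e_f|\le2H$, (11) implies
$$e_f^2\le\sigma^2/4+8\kappa H^2z/n.$$
Combining this with $\widehat{\operatorname{Var}}(f)=\widehat P[(f-Pf)^2]-e_f^2$ gives (12). Substituting (12) into the bounds on $|e_f|$ and $e_f^2$ gives (13). ∎

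## C Proofs of the key lemmas

### C.1 Proof of Lemma 1

The candidates $R^1,\dots,R^n$ are fixed before the table of their stage is read. We may therefore require that the table be $L$-typical for all the functions $R^i$, $V^\star-R^i$ and $R^i-R^{i'}$. By Hoeffding's inequality, we may also require $|(\widehat P-P_x)R^i|\le H\sqrt{L/n}$ for all $i$. Over all stages, the failure probability is at most $14HSAK^3e^{-L}\le\delta/(64K)$.

The reference is one of the candidates. Thus the first claim of (b) holds, while (a) and the lower bound on $v$ follow from (13). For the cap $H^2$ in (4), note that $|R-\bar R|\le H$. By (12), $v\le10\operatorname{Var}_x(R)+O(H^2L/n)$. The upper bound on $v$ then follows from
$$\operatorname{Var}(f+f')\le2\operatorname{Var}(f)+2\operatorname{Var}(f').\tag{14}$$

For (c), let $\alpha=\frac1n\sum_i\operatorname{Var}_x(R^i-V^\star)$. By (14), the average of $\operatorname{Var}_x(R^i-R^{i'})$ over all pairs is at most $4\alpha$. The choice (3) and the first part of (12) give
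$$\frac1n\sum_i\widehat{\operatorname{Var}}(R-R^i)\le8\alpha+\frac{4H^2L}n.$$
The second part of (12) gives $\frac1n\sum_i\operatorname{Var}_x(R-R^i)\le32\alpha+O(H^2L/n)$. Apply (14) to $R-V^\star=(R-R^i)+(R^i-V^\star)$ and average over $i$. This yields $\operatorname{Var}_x(R-V^\star)\le66\alpha+O(H^2L/n)$. ∎

### C.2 Proof of Lemma 2 for the local protocol

We use Theorem 1.1 of Kothari and O'Donnell (2023), with its success probability amplified by taking a median.

**Lemma 7 (quantum mean estimation).** There is a universal constant $C$ with the following property. For a known function $R$ and an integer $t\ge1$, a quantum algorithm making at most $CtL$ calls to $O_x$ estimates $P_xR$ within $\sqrt{\operatorname{Var}_x(R)}/t$, with probability at least $1-e^{-L}$.

Fix a stage, and let $N$ be the number of calls granted to its estimator. In each round of the third block, the ordinary episode has a counted visit to $x$ with probability $d^k(x)$. A call is granted with probability $q\,d^k(x)$, where $q=q(x)$ is constant during the block. If the block is completed, Lemma 5 gives $n\le2D+L$ and $qD\le2N+4L$. Thus
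$$N\ge qn/4-3L.$$

Pausing the estimator does not affect its registers. For each $t$, the probability that its run is completed and errs is therefore at most $e^{-L}$. Assume that no run errs and that Lemma 1(b) holds. Then both $\sqrt{\operatorname{Var}_x(R)}$ and $|\bar R-P_xR|$ are at most $\sqrt v$.

If the last completed run has parameter $t$, then $N<4CtL$, since otherwise the next run would also be complete. If no run is complete, then $N<CL$. In both cases the returned estimate has error at most $\sqrt v\min\{1,4CL/N\}$.

If $qn\ge24L$, we have $N\ge qn/8$. Otherwise $1\le24L/(qn)$. In both cases the error is at most a constant times
$$\frac{L\sqrt v}{qn}=\frac Ln\max\Big\{\sqrt v,\frac{\sqrt{2H\Gamma}}m\Big\}\lesssim\frac{HL}n\Big(1+\frac{\sqrt{HL}}m\Big).$$
Clipping does not increase the error, and rounding adds at most $H/K\le H/n$. A union bound over stages and values $t\le K$ finishes the proof. ∎

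### C.3 Proof of Lemma 3

**Step 1: optimism.** For a record, let $\Phi(V)=\widehat P(V-R)+\lambda\widehat{\operatorname{Var}}(V-R)$. On $[0,H]^S$,
$$\frac{\partial\Phi}{\partial V(s')}=\widehat P(s')\Big(1+2\lambda\big((V-R)(s')-\widehat P(V-R)\big)\Big)\ge\widehat P(s')(1-4\lambda H)\ge0.$$
Suppose $V^k_{h+1}\ge V^\star_{h+1}$. Monotonicity, Lemma 1(a), Lemma 2 and (1) give
$$g+\Phi(V^k_{h+1})+\frac{2\beta}n\ge P_xV^\star+\frac{\beta-5\kappa HL}n\ge P_xV^\star.$$
Since $Q^\star\le H$, we obtain $Q^k(x)\ge Q^\star(x)$. This also holds for a triple without a record. Backward induction proves $V^k\ge V^\star$.

**Step 2: counting profiles.** The function $V^k$ depends on all the tables through the exploration history, so Lemma 6 cannot be applied to it directly. Following the idea of Zhang et al. (2024), we take a union bound over short descriptions of that history.

A *profile* assigns three values to every pair $(x,j)$:

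- a completion round in $[K]\cup\{\infty\}$;
- an index $k'\in[K]$, meaning that the reference is $V_{h+1}^{k'}$;
- a value $g\in\{0,H/K,\dots,H\}$.

There are at most $(K+1)^{3HSAJ}$ profiles.

Fix a profile. Together with the tables, it defines $V_h^k$ for all $k\in[K]$ by backward induction on $h$. In round $k$, each triple applies (2) with the largest stage completed before $k$, and has value $H$ if there is none. The functions $V_{h+1}^1,\dots,V_{h+1}^K$ so defined depend only on the tables at steps greater than $h$. For the profile of the actual run, they are the functions computed by the algorithm.

For $x$ at step $h$, let $Z_{x,j}$ be the least $z\ge0$ for which table $(x,j)$ is $z$-typical for all $K^2$ differences $V_{h+1}^k-V_{h+1}^{k'}$. Condition on the tables at steps greater than $h$. The variables $Z_{x,j}$ at step $h$ are then independent, and Lemma 6 gives $\Pr(Z_{x,j}>z)\le4K^2e^{-z}$. Hence each has conditional moment $\mathbb Ee^{Z_{x,j}/2}\le5K^2$. Integrating out steps $1,2,\dots,H$ in this order gives
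$$\mathbb E\exp\Big(\frac12\sum_{x,j}Z_{x,j}\Big)\le(5K^2)^{HSAJ}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-L}$, every profile satisfies
$$\sum_{x,j}Z_{x,j}\le2HSAJ\log\big(5K^2(K+1)^3\big)+2L\lesssim HSAJL.$$

**Step 3: bounding $\xi^k$.** Use the variables $Z_{x,j}$ of the actual profile. The table is $Z_{x,j}$-typical for $f=V^k_{h+1}-R$. By (2), Lemma 2, (11) and (12),
$$\begin{aligned}[\xi^k(x)]_+&\le|g-P_xR|+|e_f|+\lambda\widehat{\operatorname{Var}}(f)+\frac{2\beta}n\\&\le3\lambda\operatorname{Var}_x(f)+\frac{3\beta+5\kappa HZ_{x,j}}n.\end{aligned}$$
The first line remains valid under clipping, because clipping at $0$ gives $\xi^k(x)\le0$. Inequality (14) completes the proof. ∎

### C.4 Proof of Lemma 4

We have $V_h^\star(s_h)\ge P_{x_h}V^\star\ge0$. Under any policy and from any starting step and state, the telescoping argument in Step 2 of Section 4 gives
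$$\mathbb E\sum_h\operatorname{Var}_{x_h}(V^\star)\le2H\,\mathbb E\sum_h\big(V_h^\star(s_h)-P_{x_h}V^\star\big)\le2H^2.$$

Cut the trajectory into segments, ending a segment as soon as its variances sum to more than $6H^2$. A completed segment has sum at most $7H^2$. Given the past, each new segment is completed with probability at most $1/3$, by Markov's inequality. A total above $7H^2\lceil L\rceil$ requires $\lceil L\rceil$ completed segments, so it has probability at most $e^{-L}$. Take a union bound over rounds. ∎

## D Proof of Theorem 2

### D.1 Hard instances

The states are an initial waiting state, absorbing good and bad states, and $S-3$ decision states. Let $H_0=\lfloor H/4\rfloor$. A *context* is a pair $c=(h,s)$ with $2\le h\le H_0+1$ and $s$ a decision state. The number of contexts is $M=H_0(S-3)$, and $HS\lesssim M\le HS/4$.

The good state pays reward $1$ from step $H_0+2$ on, and all other rewards are zero. Reaching it is worth $H_1=H-H_0-1\ge H/2$.

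At context $c$, action $a$ leads to the bad state with probability $\sin^2\theta_{c,a}$, where $\theta_{c,a}\in[0,\pi/2]$. Otherwise the agent *survives*. There are two layouts, indexed by the largest number $b$ of contexts on a trajectory.

- **Layout $b=1$.** At step $h\le H_0$, the waiting state leads to a uniform decision state with probability $1/(H_0-h+1)$, and otherwise to itself. The agent thus meets exactly one context, which is uniform. Surviving leads to the good state.
- **Layout $b=H_0$.** The waiting state leads immediately to a uniform decision state. Surviving leads to a new uniform decision state, or to the good state after step $H_0+1$.

The oracle at $(c,a)$ is a rotation by $\theta_{c,a}$ in the plane of $|0\rangle,|1\rangle$, followed by a fixed unitary. That unitary sends $|1\rangle$ to the bad state and $|0\rangle$ to the uniform superposition of the surviving outcomes. All other transitions and oracles are fixed.

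We use the standard identity that expected regret equals the expected sum of the gaps $V_h^\star(s)-Q^\star(x)$ over all visits. The next lemma applies the hybrid method (Bennett et al., 1997) and the polynomial method (Beals et al., 2001).

**Lemma 8.** Vary only the angle $\theta$ of one triple $x$. Let $\mathcal E$ be an event of the classical transcript on which $x$ is visited at most $n_{\rm v}$ times and $O_x$ is called at most $n_{\rm q}$ times. Then
$$|\Pr\nolimits_\theta(\mathcal E)-\Pr\nolimits_{\theta'}(\mathcal E)|\le(n_{\rm q}+\sqrt{n_{\rm v}})|\theta-\theta'|.$$
Moreover, $\Pr_\theta(\mathcal E)$ is a trigonometric polynomial in $\theta$ of degree at most $2(n_{\rm v}+n_{\rm q})$.

*Proof.* We may round both limits down to integers. Abort the interaction before it exceeds either limit, which does not change the probability of $\mathcal E$. Draw in advance $n_{\rm v}$ coins of bias $\sin^2\theta$ for the transitions at $x$.

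Given the coins, the interaction is a quantum algorithm with $n_{\rm q}$ calls to the rotation, after padding with dummy calls. The operations between consecutive calls do not depend on $\theta$. Changing the angle changes the output of each call by at most $|\theta-\theta'|$ in trace distance. It changes the law of the coins in total variation by at most
$$\sqrt{1-\cos^{2n_{\rm v}}(\theta-\theta')}\le\sqrt{n_{\rm v}}\,|\theta-\theta'|.$$
This proves the first claim. For the second, each call and each coin raises the degree of the entries of the density matrix by at most two. ∎

### D.2 The bound for $K\ge4H^2SA$

Fix $b\in\{1,H_0\}$, and put
$$m'=\min\{m,b\},\quad\mu=\frac{Kb}M,\quad n_{\rm v}=\frac{16\mu}A,\quad n_{\rm q}=\frac{32Km'}{MA},\quad\theta_0=\frac1{2\sqrt b},\quad\Delta=\frac1{16n_{\rm q}}.$$
The assumption on $K$ gives $\mu\ge256$ and $K\ge MAb$. The latter implies $\sqrt{n_{\rm v}}\le n_{\rm q}$ and $\Delta\le\theta_0/2$.

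Draw independent labels $y_c$, each equal to $0$ with probability $1/2$ and otherwise uniform on $[A]$. Set $\theta_{c,a}=\theta_0-\Delta$ if $a=y_c$, and $\theta_{c,a}=\theta_0$ otherwise.

Every policy reaches the good state with probability at least $3/4$, from the start and from any context. Each episode therefore visits a given context with probability between $3b/(4M)$ and $b/M$. If $y_c\ne0$, a wrong action at $c$ has gap at least
$$\gamma=\tfrac34H_1\sin(2\theta_0-\Delta)\sin\Delta\gtrsim H\Delta/\sqrt b.$$

Let $t=\lfloor\mu/2\rfloor$. Define $\mathcal E_{c,a}$ as the intersection of the four events below. For each, we bound the failure probability given $y_c=0$, averaged over $(c,a)$.

1. *Context $c$ is visited at least $t$ times.* The conditional visit probabilities sum to at least $3\mu/4$, and the associated martingale has variance at most $\mu$. Chebyshev's inequality bounds the failure probability by $16/\mu\le1/16$.
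2. *Action $a$ is played at most $t/2$ times in the first $t$ visits to $c$.* At most one action violates this, so the average failure probability is at most $1/2$.
3. *The pair $(c,a)$ is visited at most $n_{\rm v}$ times.* Markov's inequality gives $1/16$.
4. *Its oracle is called at most $n_{\rm q}$ times.* At most $Km'$ calls are made at contexts in total, and conditioning on $y_c=0$ at most doubles an expected count. Markov's inequality gives $1/16$.

The average of $\Pr(\mathcal E_{c,a}\mid y_c=0)$ is thus at least $5/16$. The other labels are independent of $y_c$. By Lemma 8, the average of $\Pr(\mathcal E_{c,a}\mid y_c=a)$ is at least $5/16-2n_{\rm q}\Delta=3/16$.

On $\mathcal E_{c,a}\cap\{y_c=a\}$, at least $t/2$ wrong actions are played at $c$. The expected regret under the prior is therefore at least
$$\frac M2\cdot\frac3{16}\cdot\frac t2\cdot\gamma\gtrsim HMA\frac{\sqrt b}{m'}.$$
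The layout $b=1$ gives $\Omega(H^2SA)$, and the layout $b=H_0$ gives $\Omega(H^{5/2}SA/m)$. The larger of the two proves the first claim. ∎

### D.3 The logarithmic factor

For bandits, logarithmic growth was established by Liu et al. (2026). We use a small-error polynomial argument of the kind introduced by Buhrman et al. (1999).

Let $K\ge(HSA)^4\ge64^4$ and use the layout $b=1$. Suppose the agent has expected regret at most $\rho$ on every instance. We may assume $\rho\le HMA\log K$.

In the base instance, $\theta_{c,1}=\pi/4$ and $\theta_{c,a}=\pi/3$ for $a\ne1$. A wrong action has gap at least $H/8$. Some pair $(c,a)$ with $a\ne1$ therefore has at most $8\rho/(HM(A-1))$ expected visits. Put
$$n=\Big\lfloor\frac{32\rho}{HM(A-1)}\Big\rfloor\le64\log K.$$

Let $p(\theta)$ be the probability, when $\theta_{c,a}=\theta$, that $c$ is visited at least $\lfloor K/(2M)\rfloor$ times and $(c,a)$ at most $n$ times. The inequalities of Markov and Chebyshev give $p(\pi/3)\ge1/2$. Each call requires a visit, so by Lemma 8 the degree of $p$ is at most $d=4n$.

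For $\theta\in[0,\pi/6]$, every action other than $a$ has gap at least $H/8$ at $c$. The event defining $p$ forces at least $K/(4M)$ such plays. Hence
$$p(\theta)\le\frac{32M\rho}{HK}\le\frac{32M^2A\log K}K\le\frac{\log K}{\sqrt K}\le K^{-1/4}.$$
In particular $p$ is not constant, so $d\ge1$.

The function $e^{\mathrm id\theta}p(\theta)$ is a polynomial of degree at most $2d$ in $e^{\mathrm i\theta}$. Interpolate it at the angles $\theta_l=l\pi/(12d)$ for $0\le l\le2d$. The nodes satisfy $|e^{\mathrm i\theta_l}-e^{\mathrm i\theta_{l'}}|\ge|l-l'|/(6d)$. Lagrange's formula gives
$$\frac12\le p(\pi/3)\le K^{-1/4}\sum_{l=0}^{2d}\frac{(12d)^{2d}}{l!\,(2d-l)!}\le K^{-1/4}(12e)^{2d}.$$
Thus $n\gtrsim\log K$, and so $\rho\gtrsim H^2SA\log K$. Together with Appendix D.2, this proves the second claim. ∎

## E The trajectory protocol

### E.1 QRef-VI with trajectory calls

We estimate the means of all current references at once. The construction follows the multivariate estimator of Cornelissen et al. (2022), which builds on Jordan (2005). Here the phases accumulate over rounds with different policies, and each triple is read out at its own time. We use two published facts.

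- **Phase conversion** (Gilyén et al., 2019). Suppose a unitary, controlled on $|u\rangle$, prepares a state whose flag qubit equals $1$ with probability $p(u)$. Then $|u\rangle\mapsto e^{\mathrm ip(u)}|u\rangle$ can be implemented within norm error $\eta$ using $O(\log(1/\eta))$ calls and fresh ancillas.
- **Phase estimation** (Brassard et al., 2002). Measuring $G^{-1/2}\sum_{t=0}^{G-1}e^{2\pi\mathrm it\varphi}|t\rangle$ in the Fourier basis determines $\varphi$ modulo $1$ within $1/G$, with probability at least $8/\pi^2$.

Put
$$G=4K,\qquad\ell=\lceil6L\rceil,\qquad\sigma_0=\sqrt{40\ell\Gamma L}\lesssim HL^{3/2}.$$
A *register* has basis states $t\in\{0,\dots,G-1\}$, which represent the numbers $u=(2t-G+1)/G\in(-1,1)$.

For a trajectory $\omega$ in round $k$, let $f_x(\omega)=R(s_{h+1})-\bar R$ if $x$ is in a third block and $\omega$ visits it at a counted step $h$. Here $R$ and $\bar R$ belong to the current stage of $x$. Otherwise let $f_x(\omega)=0$. For register contents $u=(u_{x,i})$, define
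$$\Lambda(u,\omega)=\frac1{\sigma_0}\sum_x\sum_{i=1}^\ell u_{x,i}f_x(\omega),\qquad p(u)=\mathbb E_{\omega\sim\pi^k}\operatorname{clip}_{[0,1]}\big(\tfrac12+\Lambda(u,\omega)\big).$$
One call to $U_{\pi^k}$ and a controlled rotation prepare a flag with probability $p(u)$.

> **Algorithm 3: Auxiliary functions for the trajectory protocol**
>
> `set-reference`. Compute $\widehat P,R,\bar R,v$ as before. Create $\ell$ registers for $x$, each in the uniform superposition.
>
> `quantum-episodes`. Apply $e^{\mathrm ip(u)}$ to the live registers within error $e^{-L}$. This takes $O(L)$ episodes of $\pi^k$.
>
> `read-estimate`. Apply phase estimation to each register of $x$, with outputs in $[-1/2,1/2)$. Let $\widehat\varphi$ be a median of the outputs. Return $\bar R+\pi G\sigma_0\widehat\varphi/n$.

### E.2 Proof of Lemma 2 for the trajectory protocol

**Step 1: an ideal run.** Suppose first that each round applies the phase $\frac12+\mathbb E_\omega\Lambda(u,\omega)$ exactly. Being counted is decided before a transition, so
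$$\mathbb E_\omega f_x(\omega)=d^k(x)(P_xR-\bar R).$$
The ideal operation is therefore a tensor product over registers. Given the classical history, the live registers remain in a product state whose amplitudes all have the same modulus.

At readout, each register of $x$ has amplitudes proportional to $e^{\mathrm iuy}$, where
$$y=D(P_xR-\bar R)/\sigma_0,\qquad|y|\le K.$$
This corresponds to $\varphi=y/(\pi G)$. We have $|\varphi|+1/G<1/2$, so there is no wraparound. By phase estimation and Hoeffding's inequality, $|\pi G\widehat\varphi-y|\le\pi$ except with probability $e^{-L}$.

Let $\theta=\min\{1,\sqrt{L/n}\}$. Lemma 5 gives $D\le2n+4L$ and $|D-n|\le\theta D+L/\theta$. Lemma 1(b) gives $|P_xR-\bar R|\le H\theta$. The returned estimate thus has error at most
$$\frac{\pi\sigma_0+|D-n|\,|P_xR-\bar R|}n\le\frac{\pi\sigma_0+H(\theta^2D+L)}n\le\frac{\pi\sigma_0+7HL}n.$$
After clipping and rounding, the error is at most $\beta/n$. Over all stages, the ideal run fails with probability at most $\delta/32$.

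**Step 2: comparison with the real run.** Fix a history of the ideal run on which Lemma 1(b) holds so far. Along $\omega$, the terms of $\|f(\omega)\|_2^2$ are at most $H^2$, and their conditional means sum to at most $2\Gamma$. By Lemma 5, $\|f(\omega)\|_2^2\le5\Gamma$ except with probability $e^{-L}$.

Under the squared amplitudes of the ideal state, the $u_{x,i}$ are independent, centered and bounded by one. Hoeffding's inequality gives
$$\Pr_{u,\omega}(|\Lambda|>1/2)\le e^{-L}+2e^{-\sigma_0^2/(40\ell\Gamma)}=3e^{-L}.$$
We always have $|\Lambda|\le\ell H^2/\sigma_0\le H$. Hence
$$\mathbb E_u\big|p(u)-\tfrac12-\mathbb E_\omega\Lambda(u,\omega)\big|^2\le3H^2e^{-L}.$$
Including the error of phase conversion, the real and ideal operations map the ideal state to vectors at distance at most $3He^{-L/2}$.

Now compare the hybrid runs that are ideal in their first $k$ rounds and real afterwards. Consecutive hybrids differ in one operation, applied to a state of the ideal run. Their trace distance is at most $3He^{-L/2}+\delta/(64K)$, where the second term covers histories that violate Lemma 1. Summing over $k$ gives at most $\delta/32$. The real run therefore fails with probability at most $\delta/16$. ∎

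### E.3 Proof of the lower bound in Theorem 3

Use the layout $b=1$ with labels $y$ uniform on $[A]^M$. Action $y_c$ always survives at $c$, and every other action always fails.

We choose $U_\pi$ as follows. It prepares the trajectory up to its context and action $(c,a)$, queries the bit $\mathbf 1\{a=y_c\}$, and completes the trajectory. It then erases the bit by reading whether the next state is good. A call thus costs one quantum query to a table of $MA$ bits. An episode of the local protocol also costs one query, since that bit determines both its transition and its oracle.

We apply the adversary method (Ambainis, 2002). Let $\phi_y$ be the purified state of the interaction, and let $\Pi_i$ project onto query position $i$. Choose $c$ uniformly, and obtain $y'$ from $y$ by replacing $y_c$ with a uniform different action. The law of $(y,y',c)$ is symmetric in $y$ and $y'$. One query changes $\langle\phi_y,\phi_{y'}\rangle$ by at most
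$$2\sum_{i\in\{(c,y_c),(c,y'_c)\}}\|\Pi_i\phi_y\|\,\|\Pi_i\phi_{y'}\|.$$
Moreover,
$$\mathbb E\|\Pi_{(c,y_c)}\phi_y\|^2\le\frac1M,\qquad\mathbb E\|\Pi_{(c,y_c)}\phi_{y'}\|^2\le\frac1{M(A-1)}.$$
By Cauchy–Schwarz and symmetry, the expected change is at most $4/(M\sqrt{A-1})$.

After at most $T=M\sqrt{A-1}/32$ queries, we therefore have $\mathbb E\operatorname{Re}\langle\phi_y,\phi_{y'}\rangle\ge7/8$, and so $\mathbb E\|\phi_y-\phi_{y'}\|\le1/2$. Let $\alpha$ be the average probability that the next policy plays $y_c$ at $c$. Playing $y_c$ and playing $y'_c$ are disjoint events, so $2\alpha\le1+1/2$.

Each of the first $\lfloor T\rfloor+1\le K$ episodes thus has expected regret at least $H_1/4$. The total is $\Omega(H^2S\sqrt A)$. ∎
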